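# The Exact Turnover Exponent of Sparse Index Tracking with Sector and Factor Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Carathéodory's theorem, a long-only portfolio of $q+d$ stocks can match an index exactly in $q$ sector weights and $d$ further linear characteristics. The theorem does not say how much trading is needed to keep this match when the index changes. We determine that amount in the worst case over markets, for characteristics that are fixed in time and index weights that move by $v$ per date on average in the $L_1$ norm. Suppose that $k\ge q+d$ stocks may be held, and let $m$ be the largest integer with $k\ge q+md-\mathbf 1\{m>q\}$. For $d\ge2$, the least turnover per date is of order $v^{1-1/m}$, with constants depending only on $q,d,k$. For $d=1$, the same law holds if $k<2q$, and the turnover equals $v$ otherwise. The upper bound is attained by a deterministic online strategy, and the lower bound holds even with perfect foresight. We also give bounds for characteristics matched within a tolerance, and for markets with a given condition number. For $k<q(d+1)$, the former is sharp up to constants and the latter up to a logarithmic factor.

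**Keywords:** sparse index tracking; sector neutrality; factor neutrality; turnover; Carathéodory's theorem; online algorithm

**MSC:** 91G10; 52A35; 68W27; 90C31

## 1. Introduction

An index fund can hold every constituent of its benchmark, or it can hold a small subset. The subset is usually justified by lower transaction costs, but it may expose the fund to risks that the index does not carry. Che, Chen and Liu [1] addressed one such risk by requiring a sparse, long-only portfolio to have exactly the sector weights of the index. They proposed adding further constraints, such as size neutrality, in future work.

Their theory concerns a single date, and in their application the portfolio is fitted again whenever the index is revised. Transaction costs, however, arise between dates. A fully replicating fund follows a small change in the index with an equally small trade. A sparse fund cannot sell a stock that it does not own, and it may have no room for a new one. It must restore neutrality with other stocks, which can take a much larger trade. So how much must a neutral portfolio of $k$ stocks trade?

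We answer this question, in the worst case over markets, for every number $q$ of sectors, every number $d$ of additional characteristics and every $k\ge q+d$. The answer is a staircase in $k$. Table 1 shows it for the 11 sectors used in [1] and two characteristics, such as a size score and a volatility score.

**Table 1.** Order of the least worst-case turnover per date under exact neutrality, for $q=11$, $d=2$ and an index that moves by $v$ per date.

| Stocks held | 13–14 | 15–16 | 17–18 | … | 31–32 | 33 | 34–35 |
|---|---|---|---|---|---|---|---|
| Turnover | $1$ | $v^{1/2}$ | $v^{2/3}$ | … | $v^{9/10}$ | $v^{10/11}$ | $v^{11/12}$ |

Thirteen stocks suffice at each date. Yet a fund with 14 stocks may have to trade a fixed fraction of its assets per date, however slowly the index moves. Each further $d$ stocks improve the exponent, except for one step that takes only $d-1$. With two or more characteristics, no fixed number of stocks keeps turnover proportional to that of the index uniformly over markets.

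## 2. Literature Review

Rebalancing costs appear in many index tracking models. Ref. [2] optimized the construction and revision of a tracking portfolio. Ref. [3] developed sparse formulations that accommodate turnover constraints, and Ref. [4] limited either the number of holdings or the number of trades. These works provide optimization methods and empirical comparisons. They do not determine the turnover that sparsity and neutrality force.

At a single date, neutrality with $q+d$ stocks is Carathéodory's theorem for cones [5]. Ref. [6] computed such representations efficiently, and Ref. [7] recently studied sharp constants in the approximate version. A linear program selects a basic solution that is piecewise linear in the target [8], with sensitivity governed by subdeterminants [9]. This gives a neutral portfolio of $q+d$ stocks whose turnover is bounded in terms of a condition number $\Delta$ of the market. Theorem 1 below needs no condition number. Theorem 3 shows that $s$ additional stocks replace $\Delta$ by $\Delta^{1/(s+1)}$, at the cost of a logarithmic factor.

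Related trade-offs occur in dynamic algorithms. Ref. [10] traded the number of components of a data structure against the cost of rebuilding them under insertions. Ref. [11] maintained coresets under insertions and deletions, and Ref. [12] maintained basic solutions in a tree so that few coordinates change per update. Such bounds control running time or the number of changed coordinates. They do not control the weight moved, since one coordinate of a sparse portfolio can carry most of the fund. Ref. [13] controlled $L_1$ movement under packing and covering constraints, but without a limit on the support.

Our proofs borrow several ideas. The hierarchy of time scales is in the spirit of [10]. The trimming step combines the peeling method of [14] with the barycentric spanners of [15]. One lemma uses a random objective, as in smoothed analysis [16]. The lower bounds present more items than the fund has room for, as in paging [17]. To our knowledge, the resulting turnover laws are new, even for $q=1$.

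Section 3 formulates the problem, Section 4 states the theorems, and Section 5 describes the algorithm. Section 6 concludes. All proofs are in Appendix A.

## 3. Methodology

A *market* consists of $p$ stocks divided into $q\ge1$ nonempty sectors. Stock $j$ has a fixed vector $a_j\in[0,1]^d$ of characteristics, where $d\ge1$. Let $A=(a_1,\dots,a_p)$ and $n=q+d$. Let $H$ be the $n\times p$ matrix whose column $h_j$ consists of the sector indicator of stock $j$ followed by $a_j$. We write $|x|$ for the $L_1$ norm.

The index weights $w_0,\dots,w_T$ are nonnegative vectors, each summing to one. A *tracker* is a sequence $\beta_0,\dots,\beta_T$ that satisfies four constraints at every date:

1. sparsity: $\beta_t$ has at most $k$ nonzero entries;
2. nonnegativity: $\beta_t\ge0$;
3. sector neutrality: $\beta_t$ and $w_t$ have the same total in each sector;
4. factor neutrality: $\|A(\beta_t-w_t)\|_\infty\le\varepsilon$.

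The case $\varepsilon=0$, that is, $H\beta_t=Hw_t$, is called *exact neutrality*. Any stock of the market may be held at any date. A strategy is *online* if $\beta_t$ depends on the path only through $w_0,\dots,w_t$.

The turnover of a sequence is

$$V(\beta)=\sum_{t=1}^T|\beta_t-\beta_{t-1}|.$$

Full replication has turnover $V(w)$. For $0<v\le1$ and $0\le\varepsilon\le1$, let $U(v,\varepsilon)$ be the infimum of the numbers $U$ with the following property: every market with $q$ sectors and $d$ characteristics has an online strategy with $V(\beta)\le UT$ on every path with $V(w)\le vT$. The strategy may depend on $v$ and $\varepsilon$, and the number $p$ of stocks is unrestricted.

Here $V$ measures changes of weights, whatever their cause. If the gross returns of all stocks over one period are within a factor $1+\sigma$ of each other, prices move a long-only portfolio by at most $\sigma$. Actual trades then differ from $V(\beta)$ by at most $\sigma T$.

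## 4. Theory

Throughout, $k\ge q+d$. We write $f\asymp g$ if $f/g$ lies between positive constants that depend only on $q,d,k$. Define

$$N_m=\begin{cases}q+md,&1\le m\le q,\\ q+md-1,&m>q.\end{cases}$$

**Theorem 1.** *Let $m$ be the largest integer with $N_m\le k$. If $d\ge2$, or if $d=1$ and $k<2q$, then*

$$U(v,0)\asymp v^{1-1/m},\qquad 0<v\le1.$$

*If $d=1$ and $k\ge2q$, then $U(v,0)=v$.*

The next theorem gives a polynomial-time strategy with an explicit constant. It also shows that, when there are enough sectors, the staircase persists under a tolerance.

**Theorem 2.** *Let $m=\lfloor(k-q)/d\rfloor$ and $\eta=\max\{v,\varepsilon\}$.*

*(A) In every market, an online strategy that takes polynomial time per date achieves*

$$V(\beta)\le200\,mn^2\,\eta^{-1/m}\,vT\qquad\text{whenever }V(w)\le vT.$$

*(B) If $k<q(d+1)$, then $U(v,\varepsilon)\asymp v\,\eta^{-1/m}$.*

The last theorem concerns individual markets. Delete redundant rows of $H$, and let $\Delta(H)$ be the ratio of the largest to the smallest nonzero absolute value of its maximal minors.

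**Theorem 3.** *Let $k=q+d+s$, $\varepsilon=0$ and $\Delta\ge1$.*

*(A) There is an absolute constant $C$ such that every market with $\Delta(H)\le\Delta$ has an online strategy with*

$$V(\beta)\le Ck^4\,\Delta^{1/(s+1)}\log(e/v)\,vT\qquad\text{whenever }V(w)\le vT.$$

*(B) If $k<q(d+1)$, there is a market with $\Delta(H)\le\Delta$ in which, for every sufficiently small $v$, some path with $V(w)\le vT$ forces $V(\beta)\ge c\,\Delta^{1/(s+1)}vT$. Here $c>0$ depends only on $q,d,k$.*

**Remark 1.** All our strategies are deterministic. All our lower bounds hold over arbitrarily long horizons and for every tracker of the given path. Thus neither randomization nor foresight improves the exponents. The extremal markets in Theorems 1 and 2 depend on $v$ and $\varepsilon$. Theorem 3 bounds the effect in a fixed market: with $s\ge\log_2\Delta$ spare stocks, turnover is within a factor $O(k^4\log(e/v))$ of $v$.

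**Remark 2.** For $q=1$, Theorem 1 is a dynamic form of Carathéodory's theorem. Suppose that a probability measure on a finite set moves by $v$ per step, and that $d\ge2$ of its moments must be reproduced by a probability measure with $k\ge d+1$ atoms. Then the least worst-case movement per step is of order $v^{1-1/\lfloor k/d\rfloor}$.

## 5. Computation

Let $\mathcal K=\{Hx:x\ge0\}$. Note that $Hx$ determines $|x|$ for $x\ge0$.

We would like to freeze most of the fund and trade only a small remainder. This is possible as long as $Hw_t$ minus the exposure of the frozen part stays in $\mathcal K$. The first lemma finds an exposure that is safe against every small change of the index.

**Lemma 1.** *Given $w\ge0$ and $r>0$, one can compute in polynomial time a vector $x=\operatorname{trim}(w,r)$ with $0\le x\le w$ and $|w-x|\le2nr$, such that*

$$Hu-Hx\in\mathcal K\qquad\text{for all }u\ge0\text{ with }|(w-u)_+|\le r.$$

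A *reduction rule with factor $\Gamma$* takes $\beta,b\ge0$ and returns $\beta'\ge0$ with $H\beta'=H(\beta+b)$ and $|\beta'-\beta|\le\Gamma|b|$. Let $\operatorname{ex}(\beta)$ be the number of stocks held by $\beta$ minus the number of sectors in which it is nonzero. Then $\beta$ holds at most $q+\operatorname{ex}(\beta)$ stocks.

**Lemma 2.** *There is a reduction rule with factor 3, computed by one linear program, for which $\operatorname{ex}(\beta')\le\operatorname{ex}(\beta)+d$.*

The algorithm applies these two steps at several time scales.

**Algorithm 1** (Cascade).

*(Initialization)* Fix $\beta^0\ge0$, a number $L\ge1$ of levels, a ratio $S\ge4n$, a radius $r>0$ and a reduction rule. Put $r_\ell=rS^{-\ell}$.

*(Iteration)* At date $t$, go through $\ell=1,\dots,L$. Refresh level $\ell$ if $t=0$, if $\ell=L$, if a smaller level has just been refreshed, or if the index has travelled a total length greater than $r_\ell$ since level $\ell$ was last refreshed. A refresh consists of three steps:

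1. Set $x^\ell=\operatorname{trim}(w_t,2r_\ell)$ if $\ell<L$, and $x^L=w_t$.
2. Find $b\ge0$ with $Hb=Hx^\ell-H\beta^{\ell-1}$.
3. Obtain $\beta^\ell$ by applying the reduction rule to $(\beta^{\ell-1},b)$.

*(Output)* Hold $\beta_t=\beta^L$.

**Lemma 3.** *Let $w_t\ge0$, not necessarily of total weight one, and let $\Lambda\ge5n$. Suppose that, for every $t$, we have $|w_t|-|\beta^0|\le\Lambda r$, and $Hu-H\beta^0\in\mathcal K$ for all $u\ge0$ with $|u-w_t|\le r$. Then Step 2 is always feasible and $H\beta_t=Hw_t$. On a date when $\ell$ is the smallest refreshed level, $\beta^L$ changes by at most $3\Lambda\Gamma r_{\ell-1}$. Consequently,*

$$V(\beta)\le3\Lambda\Gamma\left\{(L-1)S\,V(w)+rS^{1-L}T\right\}.\tag{1}$$

For an index path, the assumptions hold with $\beta^0=0$, $r=1$ and $\Lambda=5n$. We call this the *standard start*.

Two more tools are needed. The first saves one stock when $m>q$, and the second gives Theorem 3.

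**Lemma 4.** *Let $\gamma\ge0$ have $N$ nonzero entries. On the box $\{x:\gamma/2\le x\le3\gamma/2\}$ there is a map $\varphi\ge0$ such that $H\varphi(x)=Hx$, the vector $\varphi(x)$ uses linearly independent columns from the support of $\gamma$, and*

$$|\varphi(x)-\varphi(x')|\le C_N|\gamma|\max_{j:\gamma_j>0}\frac{|x_j-x'_j|}{\gamma_j}.$$

*The constant $C_N$ depends only on $N$.*

**Lemma 5.** *Let $k=n+s$ and $\Delta(H)\le\Delta$. Algorithm 1 with $\beta^0=0$ can be run with a reduction rule of factor $13k^2\Delta^{1/(s+1)}$ so that every $\beta^\ell$ holds at most $k$ stocks, whatever the value of $L$.*

## 6. Summary

We have determined the order of the worst-case turnover of an exactly neutral, long-only portfolio for all $q$, $d$ and $k\ge q+d$. Sector weights need one stock each, once. The characteristics need about $d$ stocks for every time scale on which the fund trades.

The results concern fixed linear characteristics and average turnover. They do not control stock-specific risk or the largest trade on a single date. For $k\ge q(d+1)$ and $d\ge2$, the sharp dependence on a positive tolerance, and on $\Delta$, remains open.

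## Appendix A

### Appendix A.1. Proof of Theorems

**Proof of Theorem 1.**

*Step 1: the upper bound when $k\ge q+md$.* Run Algorithm 1 with the standard start, the rule of Lemma 2, $L=m$ and $S=\max\{4n,v^{-1/m}\}$. Then $\operatorname{ex}(\beta_t)\le md$. Since $S^{1-m}\le Sv$, (1) gives $V(\beta)\le45mnS\,vT$. This covers $m\le q$.

*Step 2: saving one stock when $m>q$.* We prove the following claim by induction on $q$. Let $m>q$ and $S\ge4n$. For paths with $w_t\ge0$ and $|w_t|\le\mu$, an online strategy keeps $\beta_t\ge0$ and $H\beta_t=Hw_t$ with at most $q+md-1$ stocks, and

$$V(\beta)\le C\{S\,V(w)+\mu S^{1-m}T\},\qquad C=C(q,d,m).\tag{2}$$

Taking $\mu=1$ and $S$ as in Step 1 then completes the upper bound.

Put $r=\mu/S$. Start a new phase whenever the path has travelled more than $r$ since the current phase began. Each change of phase costs at most $2\mu$, for a total of at most $2S\,V(w)$. It therefore suffices to prove (2) within one phase.

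Let $w$ be the first point of the phase. Call a sector *heavy* if its weight in $w$ exceeds $8nr$, and *light* otherwise. The light sectors have total weight at most $(8nq+1)r$ throughout the phase. If no sector is heavy, apply Lemmas 2 and 3 with $\beta^0=0$, $L=m-1$ and $\Lambda=8nq+1$. This gives (2) with at most $q+(m-1)d$ stocks.

Otherwise, let $I$ be the set of heavy sectors, $w^I$ the restriction of $w$ to them, and $\mathcal K_I$ the cone generated by their stocks. Choose a set $B$ of at most $n$ of these stocks such that every column $h_j$ of a heavy sector is a combination of the columns in $B$ with coefficients in $[-2,2]$. A basis of maximal volume has this property. Put $x=\operatorname{trim}(w^I,2r)$ and $g=\sum_{j\in B}h_j$.

*Case (a): $Hx-4rg\notin\mathcal K_I$.* For some $\tau\in[0,4r)$, the point $Hx-\tau g$ lies on the relative boundary of $\mathcal K_I$. It belongs to a face of dimension at most $|I|+d-1$. By Carathéodory's theorem it equals $H\beta^0$ for some $\beta^0\ge0$ with at most $|I|+d-1$ stocks. Each heavy sector has lost at most $4nr+4nr$ of its weight, so it remains nonzero. Hence $\operatorname{ex}(\beta^0)\le d-1$.

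If $u\ge0$ and $|u-w_t|\le r$, then $|(w^I-u)_+|\le2r$. Lemma 1 gives $Hu-H\beta^0=(Hu-Hx)+\tau g\in\mathcal K$. Also $|w_t|-|\beta^0|\le(8nq+8n+1)r$. Lemmas 2 and 3 with $L=m-1$ now give (2) and $\operatorname{ex}(\beta_t)\le md-1$.

*Case (b): $Hx-4rg\in\mathcal K_I$.* Then $Hw^I-4rg\in\mathcal K_I$ as well. Thus $Hw^I=H\gamma$ for some $\gamma\ge0$ with at most $2n$ stocks, all in heavy sectors, and with $\gamma_j\ge4r$ on $B$. Let $E$ be the matrix that expresses each heavy column through the columns in $B$, and put

$$x_t=\gamma+E(w_t^I-w^I).$$

Then $Hx_t=Hw^I_t$. The vectors $x_t$ and $\gamma$ agree outside $B$ and differ by at most $2r$ in each coordinate of $B$. So $x_t$ lies in the box of Lemma 4.

Hold $\varphi(x_t)$ in the heavy sectors. This uses at most $|I|+d$ stocks, and each step costs at most a constant times $(\mu/r)|w_t-w_{t-1}|=S|w_t-w_{t-1}|$. If there are no light sectors, we are done, because $q+d\le q+md-1$. In particular, the claim holds for $q=1$.

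Otherwise there are $q-|I|<m-1$ light sectors. Track them separately by the induction hypothesis, with $m-1$ in place of $m$ and $(8nq+1)\mu/S$ in place of $\mu$. This gives (2), and the number of stocks is at most

$$(|I|+d)+\{q-|I|+(m-1)d-1\}=q+md-1.$$

*Step 3: the lower bound when $m\ge q$ and $d\ge2$.* Here $k\le q+(m+1)d-2$. Put $J=2m$, and let $S$ be the least multiple of $J$ with $S\ge v^{-1/m}$. Put $\omega_i=S^{-i}/(4d)$ for $0\le i\le m$, and $\delta=\omega_m/4$.

Define linear functionals on $\mathbb R^d$ by $f_c(y)=y_c$ for $c<d$ and $f_d(y)=y_d+\delta y_1$. Let

$$g=(-1,\dots,-1,\delta/2)^\top,\qquad u=(1,\dots,1,2d/\delta)^\top.$$

Then $f_c(g)<0$ for all $c$, and $u^\top g=1$. Hence $gu^\top$ is idempotent, and every $f_c$ is negative on each of its columns.

Set $M=\lambda(gu^\top+\zeta\,\mathrm{Id})$, which is invertible for $\lambda,\zeta>0$. First choose $\zeta$ so small that every $f_c$ is negative on all columns of $M,\dots,M^m$. Then choose $\lambda$ so large that $|f_c|\le\delta$ on all columns of $M^{-1},\dots,M^{-m}$.

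Every sector contains one stock with $a_j=0$. The first sector also contains the stocks $(i,c)$, for $0\le i\le m$ and $1\le c\le d$, with characteristics $M^ie_c$. We call $i$ the *tier* of the stock. An invertible affine map puts all characteristics in $[0,1]^d$ without affecting exact neutrality.

The functional $F=f_c\circ M^{-i}$ equals one on stock $(i,c)$. It is negative on tiers above $i$, and at most $\delta$ in absolute value on all remaining stocks. On a date when the index has no weight in tiers above $i$, exact neutrality therefore gives

$$\beta_{ic}+\delta\ge F(A\beta)=F(Aw)\ge w_{ic}-\delta.\tag{3}$$

We now define the path. Tier 0 is always present. Tier $i\ge1$ is absent at date $t$ if $\lfloor t/S^{m-i}\rfloor$ is a multiple of $J$, and present otherwise. Each stock of a present tier $i$ has weight $\omega_i$, and absent tiers have weight zero. The other sectors, if any, have fixed positive weights totalling $1/4$. The zero stock of the first sector takes the remainder.

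Let $T$ be a multiple of $S^m$. Tier $i\ge1$ switches $2T/(JS^{m-i})$ times, at a cost of $2d\omega_i$ each. Thus $V(w)\le TS^{-m}/2\le vT$.

All tiers are present on at least $T(1-m/J)=T/2$ of the dates $0,\dots,T-1$. On such a date the tracker holds the $q-1$ stocks of the other sectors and, by (3), all of tier $m$. Since $k<q-1+(m+1)d$, it omits some stock $(i,c)$ with $i<m$.

For this $i$, divide time into consecutive windows of $JS^{m-i-1}$ dates. The presence of tier $i$ is constant on each window, and all higher tiers are absent on the first date of each window. By (3), within the window of the omission, $\beta_{ic}$ falls from at least $\omega_i/2$ to zero. If $V_{ic}$ is the total variation of $\beta_{ic}$, such windows contain at most

$$JS^{m-i-1}\cdot\frac{2V_{ic}}{\omega_i}=16dm\,S^{m-1}V_{ic}$$

dates. Summing over $(i,c)$ gives $V(\beta)\ge TS^{1-m}/(32dm)$. Since $S\le2m\,v^{-1/m}$, this is the required bound.

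*Step 4: the remaining cases.* If $m<q$, then $m=\lfloor(k-q)/d\rfloor$ and $k<q(d+1)$. The lower bound is then Theorem 2(B), proved independently below. This includes the case $d=1$, $k<2q$.

Finally, let $d=1$ and $k\ge2q$. Replace each stock by the convex combination of the two extreme stocks of its sector that has the same characteristic. This linear map does not increase $L_1$ distances, so $U(v,0)\le v$. For equality, take one sector with two stocks of different characteristics, and let all other sectors have one stock. Exact neutrality then forces $\beta_t=w_t$. □

**Proof of Theorem 2.**

(A) Use Algorithm 1 with the standard start, the rule of Lemma 2, $L=m$ and $S=\lceil\max\{4n,\eta^{-1/m}\}\rceil\le4n\eta^{-1/m}$. Each date needs at most $m$ trimmings and $2m$ linear programs. If $\varepsilon\le v$, the result follows from (1).

If $\varepsilon>v$, then $r_m\le\varepsilon$. Refresh level $m$ by the same rule as the other levels, rather than at every date. Hold $\beta^m$ rescaled within each sector to the current sector weight, using one fixed stock in any sector where $\beta^m$ vanishes. This does not increase $\operatorname{ex}$.

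Let $t'$ be the latest refresh date. The vectors $\beta_t-\beta^m$ and $w_t-w_{t'}$ have zero sum and $L_1$ norm at most $r_m$. Since $A\beta^m=Aw_{t'}$ and $a_j\in[0,1]^d$, we get $\|A(\beta_t-w_t)\|_\infty\le r_m$.

Dates without a refresh cost at most $V(w)$ in total. At most $V(w)/r_\ell$ dates have $\ell$ as their smallest refreshed level, and each costs at most $45nr_{\ell-1}+r_m$. Thus $V(\beta)\le46mnS\,V(w)$, which proves (A).

(B) Here $m+1\le q$. Put $s=k-q-d$, $d_i=d$ for $0\le i<m$, and $d_m=s+1-(m-1)d\in\{1,\dots,d\}$. Put $p=k+1$, $J=2p$ and $Q=16Jd$. For an integer $S\ge Q$, let $\rho=S/Q$ and $\theta_i=\rho^{i-m}$.

Sector $i\in\{0,\dots,m\}$ contains the stocks $(i,c)$, $0\le c\le d_i$, with characteristics $\theta_ie_c$, where $e_0=0$. Each remaining sector contains one stock with $a_j=0$. There are $p$ stocks in all.

The sector weights are constant in time. The remaining sectors, if any, share a weight of $1/2$ equally. Sector $i$ has weight $\omega_i=\kappa S^{-i}$, where $\kappa\in[1/4,1]$ makes the total one. Let $b_i(t)=\lfloor t/S^{m-i}\rfloor\bmod J$, and set

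$$w_{i0}=\omega_i\Big(1-\frac{b_i}{J}\Big),\qquad w_{ic}=\frac{\omega_ib_i}{Jd_i}\quad(c\ge1).$$

For $T$ a multiple of $JS^m$, we have $V(w)\le2(m+1)\omega_mT$.

Assume that $\varepsilon\le\omega_m/(8Jd^2)$. Write $z=\beta-w$, with $z_{ic}=0$ for stocks that do not exist. Then $|z_{ic}|\le\omega_i$, and

$$\Big|\sum_i\theta_iz_{ic}\Big|\le d\varepsilon,\qquad0\le c\le d.\tag{4}$$

For $c\ge1$ this follows from factor neutrality. For $c=0$ it then follows from sector neutrality.

Put $D_i=\theta_i\omega_i=Q^{m-i}\omega_m$. Suppose that stock $(i,c)$ is omitted on two dates with different values of $b_i$. Between these dates:

- the term $\theta_iz_{ic}$ changes by at least $D_i/(Jd)$;
- the terms $\theta_hz_{hc}$ with $h>i$ change by at most $2\sum_{h>i}D_h\le D_i/(4Jd)$ in total;
- the sum in (4) changes by at most $2d\varepsilon\le D_i/(4Jd)$.

So the terms with $h<i$ change by at least $D_i/(2Jd)$ in total. Since $\theta_h\le\theta_i/\rho$ for $h<i$, the vector $z$ moves by at least $\rho\omega_i/(2Jd)$.

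For each $(i,c)$, divide time into consecutive windows of $JS^{m-i}$ dates. The windows that contain such a pair of dates cover at most $2J^2d\,V(z)/(\rho\omega_m)$ dates. In any other window, $(i,c)$ is omitted on at most a fraction $1/J$ of the dates. Some stock $(i,c)$ is omitted on every date, so

$$T\le p\Big\{\frac TJ+\frac{2J^2d\,V(z)}{\rho\omega_m}\Big\}.$$

Since $p/J=1/2$, we conclude that

$$V(\beta)\ge V(z)-V(w)\ge\Big\{\frac{\rho}{4pJ^2d}-2(m+1)\Big\}\omega_mT.$$

Now let $v\le\omega_m$, and slow the path down by repeating each date $\lceil2(m+1)\omega_m/v\rceil$ times. The new path moves by at most $v$ per date on average. Any tracker of it restricts to a tracker of the original path with no more turnover. Hence, once $\rho$ exceeds a constant depending on $q,d,k$, every tracker has

$$\text{turnover per date}\ \ge c(q,d,k)\,\rho\,v.\tag{5}$$

For small $\eta$, take the largest integer $S$ with $S^{-m}\ge32Jd^2\eta$. Then the assumptions on $v$ and $\varepsilon$ hold and $\rho\asymp\eta^{-1/m}$, which proves (B). If $\eta$ is bounded below, it suffices that $U(v,\varepsilon)\ge v$. This follows by moving weight back and forth between two sectors. □

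**Proof of Theorem 3.**

(A) Use the standard start and Lemma 5, with $S=4n$ and $L=1+\lceil\log(1/v)/\log S\rceil$. Then $S^{1-L}\le v$, and (1) gives $V(\beta)\le60n^2\Gamma L\,vT$.

(B) Consider the market in the proof of Theorem 2(B), for which $H$ has rank $q+d$. Multiply the indicator row of sector $i$ by $\theta_i$, and divide the columns of that sector by $\theta_i$. Each column now has one entry 1 in the sector rows, at most one entry 1 in the other rows, and zeros elsewhere. Such a matrix is totally unimodular [5].

Thus every nonzero maximal minor of $H$ equals $\pm\prod_i\theta_i^{\nu_i}$, where $\nu_i+1$ is the number of its columns in sector $i$. Here $0\le\nu_i\le d_i$ and $\sum_i\nu_i=d$. It follows that

$$\Delta(H)\le\rho^{\,md_m+(m-1)(d-d_m)}=\rho^{s+1}.$$

For large $\Delta$, take $S=\lfloor Q\Delta^{1/(s+1)}\rfloor$ and apply (5). For bounded $\Delta$, take one stock per sector, so that $\Delta(H)=1$ and $\beta_t=w_t$. □

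### Appendix A.2. The Details of the Algorithm

**Proof of Lemma 1.** Any finite set in $\mathbb R^n$ has a subset of at most $n$ vectors through which every member can be expressed with coefficients in $[-2,2]$. Such a subset, called a spanner, can be found in polynomial time [15].

Start from $w$ and run the following process for $0\le\tau\le2r$. Let $B(\tau)$ be a spanner of the columns whose current weight is positive. Decrease each weight in $B(\tau)$ at unit rate, and choose a new spanner whenever a weight reaches zero. This happens at most $p$ times. Let $x$ be the final vector, so that $|w-x|\le2nr$. If $x=0$, there is nothing more to prove.

Replacing $u$ by $\min\{u,w\}$, we may assume that $u=w-y$ with $0\le y\le w$ and $|y|\le r$. Write $y=y'+y''$ with $0\le y'\le w-x$ and $0\le y''\le x$.

Stock $j$ belongs to $B(\tau)$ during a set of times of length $w_j-x_j$. Mark a subset of these times of length $y'_j$. Let $F$ be the set of times not marked for any stock. Its length is at least $2r-|y'|$, which is positive and at least $2|y''|$. With $g(\tau)=\sum_{j\in B(\tau)}h_j$, the marking gives

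$$H(w-x-y')-\int_Fg(\tau)\,d\tau\in\mathcal K.$$

A stock $l$ with $x_l>0$ had positive weight throughout, so $2g(\tau)-h_l\in\mathcal K$ for every $\tau$. Hence $2|y''|g(\tau)-Hy''\in\mathcal K$. Averaging over $F$ and using the bound on its length, we obtain

$$\int_Fg(\tau)\,d\tau-Hy''\in\mathcal K.$$

The sum of the two displayed vectors is $Hu-Hx$. □

**Proof of Lemma 2.** In each sector where $\beta$ is nonzero, choose one held stock as an *anchor*. Let $\alpha$ be the restriction of $\beta$ to the anchors. Minimize the total weight outside the anchors over the polytope

$$\{x\ge0:Hx=H(\alpha+b)\}.$$

Let $x$ be an optimal vertex, and put $\beta'=\beta-\alpha+x$.

Suppose that $\beta+b$ is nonzero in $q'$ sectors. Then $x$ vanishes in all other sectors, so it has at most $q'+d$ nonzero entries. The vector $\beta-\alpha$ has exactly $\operatorname{ex}(\beta)$ nonzero entries. Thus $\operatorname{ex}(\beta')\le\operatorname{ex}(\beta)+d$.

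Since $\alpha+b$ is feasible, $x$ has weight at most $|b|$ outside the anchors. By the sector equations, the anchors change by at most $2|b|$ in total. Hence $|\beta'-\beta|=|x-\alpha|\le3|b|$. □

**Proof of Lemma 3.** At a refresh of level $\ell$ we have $|w_t-x^\ell|\le4nr_\ell\le r_{\ell-1}$. For $\ell=1$, the assumptions give feasibility and $|b|\le\Lambda r_0$.

For $\ell\ge2$, let $t'\le t$ be the latest refresh date of level $\ell-1$. Then $|w_{t'}-w_t|\le r_{\ell-1}$, so $|w_{t'}-x^\ell|\le2r_{\ell-1}$. Since $H\beta^{\ell-1}=Hx^{\ell-1}$, Lemma 1 gives feasibility. Moreover,

$$|b|=|x^\ell|-|x^{\ell-1}|\le|w_t|-|w_{t'}|+4nr_{\ell-1}\le\Lambda r_{\ell-1}.$$

Therefore $|\beta^\ell-\beta^{\ell-1}|\le\Lambda\Gamma r_{\ell-1}$ at the end of every date. If $\ell$ is the smallest refreshed level, then $\beta^{\ell-1}$ is unchanged. Since $S\ge8$, the portfolio $\beta^L$ moves by at most $2\Lambda\Gamma\sum_{h\ge\ell}r_{h-1}\le3\Lambda\Gamma r_{\ell-1}$.

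For $\ell<L$ there are at most $V(w)/r_\ell$ such dates, because they end disjoint stretches of the path of length greater than $r_\ell$. For $\ell=L$ there are at most $T$. Summing gives (1). □

**Proof of Lemma 4.** Work on the support of $\gamma$. Let $G$ have orthonormal rows and the same row space as the matrix with columns $\gamma_jh_j$. Put $z_j=x_j/\gamma_j\in[1/2,3/2]$. For $c\in[1,2]^N$, consider

$$\min\{c^\top y:\ Gy=Gz,\ y\ge0\}.$$

Almost every $c$ is orthogonal to no minimal linear dependence among the columns of $G$. For such a $c$, the optimal face has no edge, so the solution $y(z)$ is unique and basic. Finitely many closed polyhedra cover the box, one for each basis $B$ that is optimal somewhere in it. On the polyhedron of $B$ we have $y_B=G_B^{-1}Gz$. By uniqueness, $y$ is continuous.

Let $B$ be an optimal basis, with dual solution $u$. Then $G^\top u\le c$, with equality on $B$, and

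$$\sum_jz_j(c-G^\top u)_j=c^\top z-c^\top y(z)\le3N.$$

Hence $\|G^\top u\|_\infty\le6N$, and so $\|u\|_2=\|G^\top u\|_2\le6N^{3/2}$. Let $\sigma_B$ be the least singular value of $G_B$, attained at a unit vector $\xi_B$. Then

$$|c_B^\top\xi_B|=|u^\top G_B\xi_B|\le6N^{3/2}\sigma_B.\tag{6}$$

Draw $c$ uniformly from $[1,2]^N$. Some entry of $\xi_B$ has absolute value at least $N^{-1/2}$, so $c_B^\top\xi_B$ has density at most $\sqrt N$. Thus (6) has probability at most $12N^2\sigma_B$.

Put $\sigma_0=(24N^22^N)^{-1}$. With probability at least $1/2$, no basis with $\sigma_B<\sigma_0$ satisfies (6). Fix a generic $c$ with this property. Then $\|y(z)-y(z')\|_2\le\sigma_0^{-1}\|z-z'\|_2$ on the box. The map $\varphi(x)_j=\gamma_jy_j(z)$ has the required properties, with $C_N=\sqrt N/\sigma_0$. □

**Proof of Lemma 5.** Put $R=2\sqrt n\,\Delta^{1/(s+1)}$. Label each stock of $\beta^\ell$ by the level at which it entered. We maintain the following property.

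(P) Let $Y$ be the set of held stocks with a given label, and $O$ the set of held stocks with smaller labels. Then every $c\in\ker H$ supported on $O\cup Y$ satisfies $\|c_O\|_2\ge R\|c_Y\|_2$.

Removing stocks preserves (P).

We first show that (P) allows at most $k$ stocks. Choose a basis of the held columns greedily, in order of increasing label, and extend it to a basis of all columns of $H$. If more than $k$ stocks are held, at least $s+1$ of them are outside this basis. We exchange these into the basis one at a time, in order of increasing label.

When a stock $j$ with label $\ell$ is due to enter, all previous exchanges have been among held stocks with labels at most $\ell$. The basis members with such labels therefore still span $h_j$. The resulting dependence $c$ has $c_j=1$ and at most $n$ other nonzero entries. By (P), one of them has absolute value at least $R/\sqrt n$. Exchanging that stock for $j$ multiplies the absolute determinant by at least $R/\sqrt n$. After $s+1$ exchanges the determinant has grown by a factor of at least $2^{s+1}\Delta$, which is impossible.

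We now define the rule. By Carathéodory's theorem, we may assume that $b$ has at most $n$ stocks. Start from $\beta'=\beta+b$. Let $O$ be the support of $\beta$, and let $Y$ be the set of new stocks, which receive the current level as their label.

Suppose that some $c\in\ker H$ supported on $O\cup Y$ has $\|c_O\|_2<R\|c_Y\|_2$. Choose its sign so that $\sum_{j\in Y}c_j\le0$. Then $c_Y$ has a negative entry. Move to $\beta'+\tau c$, where $\tau>0$ is the first value at which a weight vanishes, and remove the vanished stocks from $O\cup Y$. Repeat until (P) holds, which takes at most $k+n\le2k$ moves.

The total weight on $Y$ never increases, so it stays at most $|b|$. The negative entries of $c_Y$ account for at least half of $|c_Y|$. Thus each move has $\tau|c_Y|\le2|b|$ and $\tau|c_O|\le2\sqrt k\,R|b|$. Altogether,

$$|\beta'-\beta|\le\{1+4k(1+\sqrt k\,R)\}|b|\le13k^2\Delta^{1/(s+1)}|b|.\qquad\square$$
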